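# Translations and Dilations of One Function in $L^p$: An Elementary Proof of the Function and Operator Approximation Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

The translations and diagonal dilations of any nonzero function span a dense subspace of $L^p(R^n)$, $1<p<\infty$. We prove this theorem of Harasymiv from Taylor's formula and the sign of a second difference at a maximum, without Fourier transforms, distributions or duality. The theorems of Jiang and Guo on approximating nonlinear functionals and operators are then derived in full.

**Key Words:** Translation, Dilation, Second difference, Nonlinear operator, Neural network

**AMS (2020) Subject Classification:** 41A30, 41A65

## 1 Introduction and Notations

Harasymiv [1] showed that if $1<p<\infty$ and $g\in L^p(R^n)$ is nonzero, then

$$S(g)=\operatorname{span}\{g(a_1x_1+b_1,\dots,a_nx_n+b_n):\ a_j,b_j\in R,\ a_j\ne0\} \tag{1.1}$$

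is dense in $L^p(R^n)$. Jiang and Guo [2] reproved this and used it to approximate continuous operators between $L^p$ spaces by neural networks. The passage from density to networks now has short proofs in great generality [3], [4]. These take for granted a dense family of outputs and a separating family of measurements, so the difficulty in [2] lies in the density of (1.1).

For $p=2$, Plancherel's theorem is available; see Gosselin [5]. For integrable $g$ with nonzero integral, an approximate identity suffices; compare Kahane [6] and Feichtinger and Guber's argument in [7, Theorem 3]. In general $g$ need not be integrable and $\hat g$ need not be a function. The proofs in [1] and [2] therefore take a function annihilating $S(g)$, regularize the distribution $\hat g$ by dilations, and confine the spectrum of the annihilator to the coordinate hyperplanes. Two further results, which [2] quotes from [1], are needed: a lemma on products of distributions, and the thinness of those hyperplanes.

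Can the general case be reduced directly to an approximate identity? We show that one formula does it. For $n=1$ and real $g$, let $u\neq0$ be a mollification of $\pm g$ that attains its maximum at $b$. Then

$$\frac{u(b+x)-2u(b)+u(b-x)}{x^2}=\int_{-1}^1(1-|s|)\,u''(sx+b)\,ds. \tag{1.2}$$

The left side is integrable, nonpositive and not identically zero. The right side is an average of dilations of a translate of $u''$, so it lies in the closure of $S(g)$. Thus that closure contains an integrable function with nonzero integral. In $R^n$ we apply (1.2) once in each variable.

To my knowledge this reduction is new. Its ingredients are familiar: the estimate in Lemma 2.2 is the one behind Hardy's inequality, and Lemma 2.3 is the usual maximum principle for the half Laplacian, written with second differences as in [8]. Section 3 uses known arguments, credited there and proved in full. No result of [1] or [2] is assumed.

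We write $R^*=\{a\in R^n:\text{every }a_j\ne0\}$ and $ax=(a_1x_1,\dots,a_nx_n)$. The coordinate vectors are $e_j$, the exponent conjugate to $p$ is $q$, and $\langle G,f\rangle=\int Gf$. The closure of $S(g)$ in $L^p(R^n)$ is $T[g]$. The space of smooth functions on $R^n$ that tend to zero at infinity together with all their derivatives is $E$. Throughout, $1<p<\infty$. Scalars are real or complex in Section 2 and real in Section 3.

## 2 Approximation of Functions

We begin with Harasymiv's theorem, which appears in [2] as Theorems 2.1 and 2.5.

**Theorem 2.1** *For every nonzero $g\in L^p(R^n)$, we have $T[g]=L^p(R^n)$.*

The proof uses two lemmas, one for each side of (1.2). Put $w(s)=\prod_{j=1}^n(1-|s_j|)$.

**Lemma 2.2** *If $f\in T[g]$, $\varphi\in L^1(R^n)$ and $b\in R^n$, then $T[g]$ contains*

$$f*\varphi\qquad\text{and}\qquad x\mapsto\int_{[-1,1]^n}w(s)f(sx+b)\,ds.$$

**Proof** For $s\in R^*$, the substitution $f\mapsto f(s\,\cdot+b)$ preserves $S(g)$ and multiplies norms by $|s_1\cdots s_n|^{-1/p}$. Hence it preserves $T[g]$. Also, $f(s\,\cdot+b)$ depends continuously on $(s,b)$ in $L^p$. The two functions in the statement are therefore integrals of elements of the closed subspace $T[g]$. Both integrals converge absolutely in $L^p$, because $\varphi\in L^1$ and $\int_{-1}^1|t|^{-1/p}dt<\infty$. ∎

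For $u\in E$ and $t\ne0$, define

$$D_j(t)u(y)=\frac{u(y+te_j)-2u(y)+u(y-te_j)}{t^2}=\int_{-1}^1(1-|s|)\,\partial_j^2u(y+ste_j)\,ds. \tag{2.1}$$

The second equality is Taylor's formula. The operator $D_j(t)$ maps $E$ into $E$ and commutes with derivatives. The two expressions in (2.1) give

$$\|D_j(t)u\|_\infty\le\frac{4\|u\|_\infty+\|\partial_j^2u\|_\infty}{1+t^2}. \tag{2.2}$$

**Lemma 2.3** *The formula $\Lambda_ju(y)=\int_R D_j(t)u(y)\,dt$ defines an injective linear map $\Lambda_j:E\to E$.*

**Proof** Apply (2.2) to $u$ and its derivatives. Dominated convergence gives $\Lambda_ju\in E$.

If $u\ne0$, then $|u|$ attains its maximum at some $y$. After multiplying $u$ by a scalar, we may assume $u(y)=\|u\|_\infty>0$. The real part of $u(y+te_j)-2u(y)+u(y-te_j)$ is then nonpositive for all $t$ and negative for large $|t|$. Hence $\operatorname{Re}\Lambda_ju(y)<0$. ∎

**Proof of Theorem 2.1** Choose $\varphi\in C_c^\infty(R^n)$ with $u=g*\varphi\ne0$. Every derivative $\partial^\alpha u=g*\partial^\alpha\varphi$ lies in $T[g]$ by Lemma 2.2, and tends to zero at infinity by Hölder's inequality. So $u\in E$, and Lemma 2.3 gives a point $b$ with $(\Lambda_1\cdots\Lambda_nu)(b)\ne0$. Multiply $\varphi$ by a constant so that this value is $1$.

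For $x\in R^*$ set

$$k(x)=\big(D_1(x_1)\cdots D_n(x_n)u\big)(b)=\int_{[-1,1]^n}w(s)\,(\partial_1^2\cdots\partial_n^2u)(sx+b)\,ds. \tag{2.3}$$

The two expressions agree by (2.1), and the second shows that $k\in T[g]$, by Lemma 2.2. Applying (2.2) $n$ times to the first gives $|k(x)|\le C\prod_j(1+x_j^2)^{-1}$. Thus $k\in L^1$, and by Fubini's theorem

$$\int_{R^n}k(x)\,dx=(\Lambda_1\cdots\Lambda_nu)(b)=1.$$

Now let $f\in C_c(R^n)$ and $k_\delta(x)=\delta^{-n}k(x/\delta)$, $\delta>0$. Since $k_\delta\in T[g]$, Lemma 2.2 gives $k_\delta*f\in T[g]$. Moreover,

$$\|k_\delta*f-f\|_p\le\int_{R^n}|k(y)|\,\|f(\cdot-\delta y)-f\|_p\,dy\longrightarrow0\qquad(\delta\to0).$$

So $T[g]$ contains $C_c(R^n)$, and hence all of $L^p(R^n)$. ∎

On a compact set the approximation can be made with fixed dilations and translations. This is Theorem 2.6 of [2].

**Theorem 2.4** *Let $V\subset L^p(R^n)$ be compact, let $g\in L^p(R^n)$ be nonzero, and let $\epsilon>0$. There are $a_i\in R^*$, $b_i\in R^n$ and bounded linear functionals $c_i$ on $L^p(R^n)$, $i=1,\dots,N$, such that*

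$$\Big\|f-\sum_{i=1}^Nc_i(f)\,g(a_i\cdot+b_i)\Big\|_p<\epsilon\qquad\text{for all }f\in V. \tag{2.4}$$

**Proof** We use the standard averages over cubes. Divide $[-m,m)^n$ into cubes $Q$ of side $1/m$. Let $\ell_Q(f)$ be the mean of $f$ on $Q$, and put $P_mf=\sum_Q\ell_Q(f)1_Q$. Jensen's inequality gives $\|P_m\|\le1$, and uniform continuity gives $P_mf\to f$ in $L^p$ for $f\in C_c(R^n)$. Covering $V$ by finitely many balls of radius $\epsilon/8$ with centers in $C_c(R^n)$, we find $m$ such that $\|f-P_mf\|_p<\epsilon/2$ on $V$.

Let $M=1+\sup_{f\in V}\sum_Q|\ell_Q(f)|$. By Theorem 2.1, choose $G_Q\in S(g)$ with $\|1_Q-G_Q\|_p<\epsilon/(2M)$. Then $\|f-\sum_Q\ell_Q(f)G_Q\|_p<\epsilon$ on $V$. Expanding each $G_Q$ gives (2.4). ∎

## 3 Approximation of Functionals and Operators

We apply the Stone–Weierstrass theorem to exponentials, as in [3, Theorem 2.4] and [4, Theorem 2.1]. We then replace the exponential by the activation function, using the argument of Leshno, Lin, Pinkus and Schocken [9]. The spaces $C(R^m)$ carry the topology of uniform convergence on compact sets.

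**Lemma 3.1** *Let $V\subset L^p(R^n)$ be compact and let $h\in L^q(R^n)$ be nonzero. The functions $f\mapsto e^{\langle G,f\rangle}$, $G\in S(h)$, span a dense subspace of $C(V)$.*

**Proof** Since $S(h)$ is a vector space, the span is an algebra containing the constants. It separates points because $S(h)$ is dense in $L^q(R^n)$, by Theorem 2.1. The Stone–Weierstrass theorem applies. ∎

**Lemma 3.2** *If $\sigma\in C(R)$ is not a polynomial, then $e^t$ belongs to the closed span $Y\subset C(R)$ of the functions $\sigma(\lambda t+\theta)$, $\lambda,\theta\in R$.*

**Proof** The space $Y$ is invariant under affine substitutions. It contains the mollifications of $\sigma$, which are limits of Riemann sums.

Fix an integer $r\ge0$. The polynomials of degree less than $r$ form a closed subspace that omits $\sigma$. Hence some mollification $\tau$ has $\tau^{(r)}(\theta)\ne0$ at some $\theta$. Taking limits of difference quotients gives

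$$t^r\tau^{(r)}(\theta)=\partial_\lambda^r\,\tau(\lambda t+\theta)\big|_{\lambda=0}\in Y.$$

So $Y$ contains every $t^r$, and hence $e^t$. ∎

**Theorem 3.3** *Let $V\subset L^p(R^n)$ be compact, let $h\in L^q(R^n)$ be nonzero, and let $\sigma\in C(R)$ not be a polynomial. For $F\in C(V)$ and $\epsilon>0$ there are $G_k\in S(h)$ and $c_k,\theta_k\in R$, $k=1,\dots,N$, such that*

$$\Big|F(f)-\sum_{k=1}^Nc_k\,\sigma(\langle G_k,f\rangle+\theta_k)\Big|<\epsilon\qquad\text{for all }f\in V. \tag{3.1}$$

**Proof** The sums in (3.1) form a vector space, so by Lemma 3.1 it suffices to treat $F(f)=e^{\langle G,f\rangle}$ with $G\in S(h)$. The values $t=\langle G,f\rangle$, $f\in V$, form a compact set. Approximate $e^t$ on it by Lemma 3.2, and note that $\lambda G\in S(h)$. ∎

This gives Theorem 3.4 of [2]. In the notation used there, take $m=N$, $x^m=(\langle G_k,f\rangle)_{k\le N}$ and $\lambda_k=e_k$.

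We turn to operators. In Theorem 3.7 of [2] the network reads measurements of $T(u)$. That statement is case (a) below, with the same identification of notation. Case (b), where the network reads measurements of $u$, has the same proof.

**Theorem 3.4** *Let $V\subset L^{p_1}(R^{n_1})$ be compact and let $T:V\to L^{p_2}(R^{n_2})$ be continuous, where $1<p_2<\infty$. Let $g\in L^{p_2}(R^{n_2})$ be nonzero and let $\sigma\in C(R)$ not be a polynomial. Suppose that either*

*(a) $h\in L^{q_2}(R^{n_2})$ is nonzero, and $\tilde u$ denotes $T(u)$; or*

*(b) $1<p_1<\infty$, $h\in L^{q_1}(R^{n_1})$ is nonzero, and $\tilde u$ denotes $u$.*

*For every $\epsilon>0$ there are finitely many $a_i,b_i\in R^{n_2}$, with $a_i\in R^*$, functions $G_{ik}\in S(h)$ and numbers $c_{ik},\theta_{ik}$ such that for all $u\in V$*

$$\Big\|T(u)-\sum_{i=1}^N\sum_{k=1}^{N_i}c_{ik}\,\sigma(\langle G_{ik},\tilde u\rangle+\theta_{ik})\,g(a_i\cdot+b_i)\Big\|_{p_2}<\epsilon. \tag{3.2}$$

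**Proof** Theorem 2.4, applied to the compact set $T(V)$, gives

$$\Big\|T(u)-\sum_{i=1}^Nc_i(T(u))\,g(a_i\cdot+b_i)\Big\|_{p_2}<\frac\epsilon2\qquad(u\in V).$$

Put $L=1+\sum_i\|g(a_i\cdot+b_i)\|_{p_2}$. Apply Theorem 3.3, with error $\epsilon/(2L)$, to each $c_i$ on $T(V)$ in case (a), and to each $c_i\circ T$ on $V$ in case (b). The triangle inequality gives (3.2). ∎

The operator theorem is now proved. For completeness we add its radial variants, Theorems 3.6 and 3.8 of [2]. They require only a replacement for Lemma 3.2, which is a case of known results [10], [11].

**Lemma 3.5** *Suppose that $\sigma\in C[0,\infty)$ is not the restriction of an even polynomial. Then the closed span $Y\subset C(R^m)$ of the functions $\sigma(\lambda|z+\theta|)$, $\lambda>0$, $\theta\in R^m$, contains $e^{v\cdot z}$ for every $v\in R^m$.*

**Proof** The space $Y$ is invariant under translations, orthogonal maps and scalar dilations, including dilation by $0$ as a limit.

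Fix an integer $r\ge0$. Every smooth radial solution of $\Delta^r\tau=0$ lies in $\operatorname{span}\{|z|^{2j}:0\le j<r\}$. This follows by induction on $r$, since radial harmonic functions on $R^m$ are constant and $\Delta|z|^{2j}=2j(2j+m-2)|z|^{2j-2}$. That span is closed and omits $\sigma(|z|)$. Hence some radial mollification $\tau\in Y$ of $\sigma(|z|)$ has $\Delta^r\tau(\theta)\ne0$ at some $\theta$.

The polynomial $H(z)=\partial_\lambda^{2r}\tau(\lambda z+\theta)|_{\lambda=0}$ belongs to $Y$ and is homogeneous of degree $2r$. It satisfies $\Delta^rH=(2r)!\,\Delta^r\tau(\theta)\ne0$. Its average over the orthogonal group is therefore a nonzero multiple of $|z|^{2r}$.

So $Y$ contains every $|z|^{2r}$, and hence $e^{|z|^2}$. Substituting $\lambda z+v/(2\lambda)$ for $z$ shows that $e^{\lambda^2|z|^2+v\cdot z}\in Y$. Let $\lambda\to0$. ∎

**Theorem 3.6** *For $\sigma$ as in Lemma 3.5, Theorem 3.3 holds with the sum in (3.1) replaced by*

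$$\sum_{k=1}^Nc_k\,\sigma(\lambda_k|z(f)+\theta_k|),\qquad z(f)=(\langle G_1,f\rangle,\dots,\langle G_m,f\rangle),$$

*where $G_j\in S(h)$, $\lambda_k>0$ and $\theta_k\in R^m$. Theorem 3.4 holds with the same change in each inner sum.*

**Proof** By Lemma 3.1, approximate $F$ by $\sum_{j=1}^md_je^{\langle G_j,f\rangle}$. By Lemma 3.5, approximate $\sum_jd_je^{z_j}$ on the compact set $z(V)$ by radial sums. This proves the first assertion. Using it in place of Theorem 3.3 in the proof of Theorem 3.4 proves the second. ∎

The radial hypothesis must be read on a half-line, as it is in Lemma 3.5 of [2]. Indeed, $\sigma(t)=t|t|$ is not an even polynomial on $R$, yet it produces only functionals of degree at most two.
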